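\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Ep}{{\mathrm{E}}}
\renewcommand{\Pr}{{\mathrm{P}}}
\newcommand{\I}{\mathbb I}

\begin{document}

\title[Weighted-Average Quantile Regression with Heterogeneous Responses]{Weighted-Average Quantile Regression with Heterogeneous Responses: Root-$T$ Inference and Dimension Thresholds for Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study weighted-average quantile regression in the model $Y=m(X,\eta)$, where the heterogeneity $\eta$ is independent of $X$ and each individual response $m(\cdot,\eta)$ lies in a known class. We assume an i.i.d.\ sample of size $T$, a bounded outcome with a bounded conditional density, a piecewise Lipschitz weighting function, and a lower bound on the density near the quantiles at which the weights jump. We construct a $\sqrt T$-consistent and asymptotically normal estimator for every response class with entropy exponent below two. This covers linear responses, and additive or single-index responses with Lipschitz components, with any fixed number of covariates, although the conditional quantiles need not share this structure. The exponent two cannot be raised. For the linear random coefficient model with $(\log T)^\gamma$ covariates and non-constant weights, the minimax risk for the mean of the conditional weighted-average quantile is $T^{-1/2}(\log T)^{(\gamma-\kappa)_+/2+o(1)}$. Here $\kappa=2$ if the weights jump, as for expected shortfall, and $\kappa=3$ if they are Lipschitz.
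\end{abstract}

\maketitle

\section{Introduction}
Expected shortfall, trimmed means, and rank-dependent measures of inequality and welfare are all weighted averages of quantiles. \cite{CLT22}, henceforth CLT, proposed to relate such quantities to covariates $X\in\mathbb R^p$ through a linear model for
$$
h(X)=\int_0^1 q_{Y|X}(u)\psi(u)du,
$$
where $q_{Y|X}$ is the conditional quantile function of an outcome $Y$ and $\psi$ is a weighting function. We consider the coefficient
\begin{equation}\label{eq: beta}
\beta=(\Ep[WW'])^{-1}\Ep[Wh(X)],
\end{equation}
where $W=w(X)$ is a bounded vector of fixed dimension. If $W=X$ and $h$ is linear, this is the parameter of CLT. Otherwise, it defines the best linear predictor of $h(X)$.

The attraction of this regression is that the individual quantiles need not be linear. The cost is a first step. CLT obtain $\sqrt T$-inference under a high-level condition that requires, roughly, an estimator of the conditional distribution function with error $o_P(T^{-1/4})$. To secure this rate from H\"older smoothness, one needs more than $p/2$ derivatives. To secure it from additivity or an index restriction, one has to impose that restriction on the conditional distribution, which brings back the kind of assumption the method was meant to avoid.

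Economic models usually restrict a different object, the response of each individual. We therefore assume that
\begin{equation}\label{eq: model}
Y=m(X,\eta),\qquad \eta\text{ is independent of }X,\qquad m(\cdot,\eta)\in\mathcal M,
\end{equation}
where the class $\mathcal M$ is known, while $\eta$ has an unknown distribution and may be infinite-dimensional. The leading case is the random coefficient model $Y=X'B$. Means preserve linearity and additivity of the responses, but quantiles do not, because the responses of different individuals cross. We ask whether \eqref{eq: model} nevertheless permits $\sqrt T$-inference on $\beta$, and how many covariates it can accommodate.

We answer these questions for i.i.d.\ data and piecewise Lipschitz $\psi$. We assume that $Y$ is bounded and that its conditional density is bounded above, and bounded below near the quantiles at which $\psi$ jumps. We do not assume that this density is continuous or that $X$ has a density. There are two main results.

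First, suppose that the metric entropy of $\mathcal M$ in the supremum norm is $O(\epsilon^{-\alpha})$ with $\alpha<2$. Then our estimator is $\sqrt T$-consistent and asymptotically normal, and the usual heteroscedasticity-robust standard errors are valid. Thus, the familiar entropy condition for semiparametric inference need only hold for a single individual's response. For every $\alpha>2$ and every non-constant $\psi$, there is a class for which no estimator has worst-case risk of order $T^{-1/2}$.

Second, consider $Y=X'B$ with $p=\lceil(\log T)^\gamma\rceil$ covariates and a non-constant $\psi$. With no linearity restriction on $h$, the minimax mean absolute error for the scalar $\Ep[h(X)]$ is
\begin{equation}\label{eq: rate}
T^{-1/2}(\log T)^{(\gamma-\kappa)_+/2+o(1)},\qquad
\kappa=\begin{cases}2&\text{if }\psi\text{ has a jump},\\ 3&\text{if }\psi\text{ is Lipschitz}.\end{cases}
\end{equation}
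Our estimator attains this rate and is asymptotically normal when $\gamma<\kappa$. Hence the largest dimension compatible with the parametric rate is $(\log T)^{2+o(1)}$ for expected shortfall, trimmed means, and the inequality measure of CLT, and $(\log T)^{3+o(1)}$ for exponential and Gini weights. For constant $\psi$ there is no limit on $p$, since a sample mean suffices.

\subsection*{Related Literature.}
The closest work is CLT. We use their orthogonal pseudo-outcome, together with cross-fitting as in \cite{CCDDHNR18}. \cite{EG26} develop debiasing for general functionals of conditional distributions, including \eqref{eq: beta}. For expected shortfall, \cite{DB19}, \cite{Ba20}, and \cite{HTZ23} work with a model for the conditional quantile, while \cite{LZH26} dispense with its linearity. Under H\"older conditions, the smoothness needed for root-$T$ estimation of related functionals grows in proportion to the dimension; see \cite{RTLV09}.

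The literature on random coefficients is mostly concerned with the distribution of $B$; see \cite{BH92}, \cite{HKM10}, and \cite{GG22}. That is an ill-posed problem, and in our setting this distribution need not even be identified. Least squares estimation of mixing weights, which we use, appears in \cite{FKRB11}.

It is well known that convex hulls of small classes can be estimated at rates faster than $T^{-1/4}$; see \cite{BP90}, \cite{vdG96}, \cite{CW99}, and \cite{vdL17}. For Lipschitz $\psi$ and a fixed class $\mathcal M$, this principle makes our first result natural. A jump in $\psi$, however, requires accuracy along an unknown quantile surface, and quantiles are not convex combinations of responses. We are not aware of earlier results for this case under \eqref{eq: model}, or of the thresholds in \eqref{eq: rate}.

The proofs borrow several tools. The upper bound uses Maurey's random approximation \citep{P81}, applied to a least squares solution in the spirit of \cite{HCB08}, and a change of measure as in \cite{C07}. The lower bounds use sparse mixtures, as in the theory of quadratic functionals \citep{CCT17}, and perturbations hidden in random directions, as in \cite{DKS17}.

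\subsection*{Outline of the Paper.}
Section \ref{sec: examples} gives examples. Section \ref{sec: motivation} explains the estimator and the exponents in \eqref{eq: rate}. Section \ref{sec: estimation} defines the estimator, and Section \ref{sec: theory} states the results. The appendices contain the proofs.

\section{Examples}\label{sec: examples}

\subsection{Random Coefficients}
Let $Y=X'B$ with $B$ independent of $X$. For instance, $Y$ may be a portfolio loss, $X$ a vector of factors including a constant, and $B$ the current loadings. Linear quantile regression is the special case in which the lines $x\mapsto x'B$ do not cross. If $B$ is elliptical with center $b$ and scatter matrix $V$, then $h(x)=x'b\int_0^1\psi+c_\psi\sqrt{x'Vx}$ for a constant $c_\psi$. This function is linear for a symmetrically trimmed mean and is typically nonlinear for expected shortfall. For general $B$, it has no finite-dimensional description.

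\subsection{Additive Responses}
Let $Y=\sum_{i=1}^p m_i(X^i,\eta)$, where $X$ is bounded and the components are uniformly bounded and uniformly Lipschitz. In a wage equation, every worker may then have a personal nonlinear return to schooling, to experience, and so on. The entropy exponent is $\alpha=1$ for every fixed $p$, while the conditional quantiles can involve interactions among all covariates.

\subsection{Index Responses}
Let $Y=G_\eta(X'b_\eta)$, where $X$ and $b_\eta$ are bounded and the links $G_\eta$ are uniformly bounded and uniformly Lipschitz. Again $\alpha=1$. Since the index varies across individuals, the conditional distribution need not have an index structure.

\section{Motivation for Estimation Procedure}\label{sec: motivation}
This section is informal and ignores minor logarithmic factors. Write $F(s|x)=\Pr(Y\le s|X=x)$. The bias of the orthogonal estimator is quadratic in the first-step error, so we need a mean squared error of order $o(T^{-1/2})$.

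For any known function $k$ and threshold $c(x)$, model \eqref{eq: model} gives
$$
\Ep[k(Y-c(X))\mid X=x]=\Ep[k(m(x,\eta)-c(x))].
$$
The right-hand side is a mixture of known functions of $x$. The mean squared error of least squares over such mixtures is roughly
$$
(\text{size of the noise})\times(\text{size of a typical component})\times\sqrt{\text{entropy}/T}.
$$
We split the indicator $\I\{Y\le c(X)\}$ into smooth pieces $k_j(Y-c(X))$ of width $2^{-j}$ and fit each piece separately. Because the density is bounded, both the noise and a typical component have size $2^{-j/2}$. The error for piece $j$ is then $2^{-j}\sqrt{H_j/T}$, where $H_j$ is the entropy of $\mathcal M$ at resolution $2^{-j}$. This decreases geometrically in $j$ when $\alpha<2$. The first few pieces, in turn, are nearly finite-dimensional.

For linear responses, $H_j$ is about $p$. A piece with $2^j\le K$ is close to a polynomial of degree $K$ in $B$, whose mean involves about $p^K$ parameters. When $p$ is a power of $\log T$, we can afford $K$ close to $\log T$. The error is therefore $\sqrt{p/T}/\log T$, which gives $\kappa=2$.

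If $\psi$ is Lipschitz, only the error averaged over thresholds matters. Fitting all thresholds together reduces the error for piece $j$ by a further factor $2^{-j/2}$, which gives $\kappa=3$. This gain is not available at a single quantile. Lines with different slopes can be arranged to meet on the quantile surface, so that they move it while leaving little evidence elsewhere. Our lower bound uses such an arrangement.

\section{Estimation and Inference}\label{sec: estimation}
We scale the outcome so that $Y\in[0,1]$, and we let $\bar f\ge1$ be a known bound on its conditional density. The weighting function is
\begin{equation}\label{eq: psi}
\psi(u)=\psi_0(u)+\sum_{\tau\in\mathcal U}d_\tau\I\{u>\tau\},
\end{equation}
where $\psi_0$ is Lipschitz, $\mathcal U\subset(0,1)$ is finite, and $d_\tau\ne0$. We set $\kappa=3$ if $\mathcal U$ is empty and $\kappa=2$ otherwise.

Let $\Psi_0(u)=\int_0^u\psi_0$. For $G\colon[0,1]\to[0,1]$ and $c=(c_\tau)_{\tau\in\mathcal U}$, define
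\begin{align*}
R(y;G,c)={}&\int_0^1\Big(\Psi_0(1)-\Psi_0(G(s))+(G(s)-\I\{y\le s\})\psi_0(G(s))\Big)ds\\
&+\sum_{\tau\in\mathcal U}d_\tau\Big((1-\tau)c_\tau+(y-c_\tau)_+\Big).
\end{align*}
Write $F_t=F(\cdot|X_t)$, and let $q_t=(q_{t,\tau})_{\tau\in\mathcal U}$ collect its quantiles. Then $R_t=R(Y_t;F_t,q_t)$ is the pseudo-outcome of CLT, with the jumps written in the form of \cite{RU00}. It satisfies $\Ep[R_t|X_t]=h(X_t)$.

We next define a \emph{multiscale fit}. Let $\mathcal Z$ be the closure of
$$
\{(m(X_1),\dots,m(X_T))\colon m\in\mathcal M\}\cap[0,1]^T,
$$
and let $\mathcal N$ be the set of probability measures on $\mathcal Z$ whose $T$ marginals have densities bounded by $\bar f$. This set is convex and weakly compact. Fix an infinitely differentiable, non-increasing function $S$ that equals one on $(-\infty,-1]$ and zero on $[1,\infty)$. Put
$$
k_0(u)=S(u),\qquad k_j(u)=S(2^ju)-S(2^{j-1}u),\quad j=1,\dots,J=\lceil\log_2T\rceil.
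$$
The inputs of the fit are a training set $\mathcal T\subset\{1,\dots,T\}$ and thresholds $c_t(s)\in[0,1]$, $s\in[0,1]$, of one of two types:
$$
\text{(F)}\quad c_t(s)=s,\qquad\qquad \text{(Q)}\quad c_t(s)=c_t\text{ does not depend on }s.
$$
For each $j$, choose, in a measurable way,
$$
\widehat\nu_j\in\arg\min_{\nu\in\mathcal N}\sum_{t\in\mathcal T}\int_0^1\Big(k_j(Y_t-c_t(s))-\int k_j(z_t-c_t(s))d\nu(z)\Big)^2ds.
$$
The output $\widehat\theta_t(s)$, defined for all $t\le T$, is $\sum_{j=0}^J\int k_j(z_t-c_t(s))d\widehat\nu_j(z)$ truncated to $[0,1]$. It estimates $F_t(c_t(s))$.

The estimator of $\beta$ is obtained as follows.
\begin{enumerate}
\item Assign each observation independently to one of two folds by a fair coin. Independently, assign it to one of $N=\lceil\log^2T\rceil$ rounds, where round $i$ has probability $\pi_i$ proportional to $(N+1-i)^{-2}$.
\item For $t$ in the first fold, let $\widehat F_t$ be the output of the fit of type (F) trained on the second fold.
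\item For each $\tau\in\mathcal U$, start from $c_t^0=1/2$. For $i=1,\dots,N$, run the fit of type (Q) with thresholds $c_t^{i-1}$, trained on round $i$ of the second fold, and let $c_t^i$ be $c_t^{i-1}-(\widehat\theta_t-\tau)/\bar f$ truncated to $[0,1]$. For $t$ in the first fold, set $\widehat q_{t,\tau}=c_t^N$.
\item Repeat steps (2) and (3) with the folds interchanged. Set $\widehat R_t=R(Y_t;\widehat F_t,\widehat q_t)$ and
$$
\widehat\beta=\Big(\sum_{t=1}^TW_tW_t'\Big)^{-1}\sum_{t=1}^TW_t\widehat R_t.
$$
\end{enumerate}
For inference, let $\widehat Q=T^{-1}\sum_tW_tW_t'$ and
$$
\widehat\Sigma=\widehat Q^{-1}\Big(\frac1T\sum_{t=1}^T(\widehat R_t-W_t'\widehat\beta)^2W_tW_t'\Big)\widehat Q^{-1}.
$$

\section{Asymptotic Theory}\label{sec: theory}
The distribution of the data and the dimension $p$ may vary with $T$. The function $\psi$, which always has the form \eqref{eq: psi}, and the constants below are fixed.

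\begin{assumption}\label{as: model}
The pairs $(X_t,Y_t)$, $t=1,\dots,T$, are i.i.d.\ and satisfy \eqref{eq: model} with a jointly measurable function $m$.
\end{assumption}

\begin{assumption}\label{as: density}
For almost every $x$: (i) the conditional distribution of $Y$ given $X=x$ is supported in $[0,1]$ and has a density bounded by $\bar f$; (ii) for some constant $\underline f>0$, we have $|F(y|x)-\tau|\ge\underline f\,|y-q_{Y|X=x}(\tau)|$ for all $y\in[0,1]$ and $\tau\in\mathcal U$.
\end{assumption}

Part (ii) holds if the density is bounded below on a neighborhood of fixed size of each relevant quantile. It is vacuous when $\psi$ is Lipschitz.

\begin{assumption}\label{as: W}
The vector $W=w(X)$ has fixed dimension and is bounded by a constant. The eigenvalues of $\Ep[WW']$ and of $\Ep[(R_t-W_t'\beta)^2W_tW_t']$ are bounded away from zero.
\end{assumption}

This assumption concerns only the final least squares step.

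We say that $\mathcal M$ has \emph{entropy exponent} $\alpha>0$ if there is a constant $A$ such that, for all $T$, all values of the covariates, and all $\epsilon\in(0,1]$, the set $\mathcal Z$ can be covered by $\exp(A\epsilon^{-\alpha})$ balls of radius $\epsilon$ in the maximum norm. The same bound for $\mathcal M$ in the supremum norm is sufficient. Linear functions of a fixed number of covariates have entropy exponent $\alpha$ for every $\alpha>0$.

\begin{theorem}\label{thm: general}
Suppose that Assumptions \ref{as: model}--\ref{as: W} hold and that $\mathcal M$ has entropy exponent $\alpha<2$. Then
\begin{equation}\label{eq: clt}
\begin{gathered}
\sqrt T(\widehat\beta-\beta)=(\Ep[WW'])^{-1}\frac1{\sqrt T}\sum_{t=1}^TW_t(R_t-W_t'\beta)+o_P(1),\\
\sqrt T\,\widehat\Sigma^{-1/2}(\widehat\beta-\beta)\to_dN(0,I).
\end{gathered}
\end{equation}
\end{theorem}

For random coefficients, the number of covariates can grow.

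\begin{theorem}\label{thm: linear}
Suppose that Assumptions \ref{as: model}--\ref{as: W} hold with $\mathcal M=\{x\mapsto x'b\colon b\in\mathbb R^p\}$ and that $p\le(\log T)^\gamma$ for some $\gamma<\kappa$. Then \eqref{eq: clt} holds.
\end{theorem}

We now show that neither exponent can be improved. It suffices to consider $W=1$, so that $\beta=\Ep[h(X)]$. Let $\mathcal P(\mathcal M)$ be the set of distributions that satisfy \eqref{eq: model} and whose conditional densities are supported on $[0,1]$, where they take values in $[1/2,2]$. Define
$$
\mathfrak R_T(\mathcal M)=\inf_{\widetilde\beta}\sup_{P\in\mathcal P(\mathcal M)}\Ep_P\big|\widetilde\beta-\Ep_P[h(X)]\big|,
$$
where the infimum is over all estimators based on $T$ i.i.d.\ observations.

\begin{theorem}\label{thm: minimax}
Suppose that $\psi$ is not constant, and let $\gamma>0$. If $\mathcal M$ is the class of linear functions on $\mathbb R^p$ with $p=\lceil(\log T)^\gamma\rceil$, then
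$$
\mathfrak R_T(\mathcal M)=T^{-1/2}(\log T)^{(\gamma-\kappa)_+/2+o(1)}.
$$
The estimator $\widehat\beta$ with $W=1$ and $\bar f=2$ attains this rate.
\end{theorem}

The minimax risk is non-decreasing in $p$. Hence $\sqrt T\,\mathfrak R_T(\mathcal M)\to\infty$ along every sequence $p\ge(\log T)^\gamma$ with $\gamma>\kappa$.

\begin{theorem}\label{thm: entropy}
For every $\alpha>2$, there is a class $\mathcal M$ with entropy exponent $\alpha$ such that $\sqrt T\,\mathfrak R_T(\mathcal M)\to\infty$ for every non-constant $\psi$.
\end{theorem}

\begin{remark}[Time Series]
The first step is analyzed conditionally on all covariates. The bounds on $\widehat R_t-R_t$ in Lemma \ref{lem: pseudo} therefore allow arbitrary serial dependence in $X_t$, provided that the $\eta_t$ are i.i.d.\ and independent of the whole covariate path. Unlike CLT, we do not cover serially dependent unobservables or unbounded outcomes.
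\end{remark}

\begin{remark}[Scope]
The lower bounds are worst-case statements over the distributions of $X$ and $\eta$, and they do not impose linearity of $h$. We do not decide whether the exact rate $T^{-1/2}$ is attainable when $\gamma=\kappa$ or $\alpha=2$. Each fit is a convex problem over measures, but we make no claim about its computational cost.
\end{remark}

\section{Conclusion}
For bounded outcomes satisfying our density conditions, restrictions on individual responses can replace restrictions on conditional quantiles in weighted-average quantile regression. An entropy exponent below two suffices for standard inference. With linear responses and non-constant weights, the parametric rate survives up to about $\log^2T$ covariates if the weights jump and about $\log^3T$ covariates if they are Lipschitz. In the worst case, no estimator extends these limits.

\appendix

\section{Proofs of Theorems \ref{thm: general} and \ref{thm: linear}}\label{app: upper}
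We first establish four lemmas, which use only Assumptions \ref{as: model} and \ref{as: density}. In them, we condition on $X_1,\dots,X_T$. Constants $c$ and $C$ do not depend on the covariates, $T$, $p$, $j$, the thresholds, or the probability $\pi$ below.

The law $\mu$ of $(m(X_t,\eta))_{t\le T}$, for an independent draw $\eta$, belongs to $\mathcal N$ almost surely. The $Y_t$ are independent, and their laws are the marginals of $\mu$.

In the first three lemmas, fix a set $\mathcal I\subset\{1,\dots,T\}$ and non-random thresholds. The training set is $\{t\in\mathcal I\colon\xi_t=1\}$, where the $\xi_t$ are i.i.d.\ Bernoulli$(\pi)$ and independent of the outcomes. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. For a given $j$, write
$$
Z_t(s)=k_j(Y_t-c_t(s)),\qquad g_{\nu,t}(s)=\int k_j(z_t-c_t(s))d\nu(z),
$$
$$
\mathcal R_j=\Ep\Big[\frac1T\sum_{t\in\mathcal I}\|g_{\widehat\nu_j,t}-g_{\mu,t}\|^2\Big].
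$$
Put $b=4\bar f2^{-j}$. Let $\Lambda_j=1$ for type (Q) and $\Lambda_j=2^{-j}$ for type (F). On $[-1,1]$ we have $|k_j(u)|\le\I\{|u|\le2^{1-j}\}$, and so
\begin{equation}\label{eq: sizes}
|g_{\nu,t}(s)|\le b,\qquad \Ep|Z_t(s)|\le b,\qquad \int_0^1|Z_t(s)|ds\le4\Lambda_j,\qquad b\le C\Lambda_j.
\end{equation}

\begin{lemma}\label{lem: ls}
Suppose that there are distributions $Q_0$ and $Q_\nu$, $\nu\in\mathcal N$, of a random array $\widetilde g=(\widetilde g_t(s))$ with the following properties. Under $Q_\nu$, each $\widetilde g_t(s)$ has mean $g_{\nu,t}(s)$ and variance at most $v$, and $\mathrm{KL}(Q_\nu\|Q_0)\le H$. Then
$$
\mathcal R_j\le C\Big(v+\frac{2^{-j}\Lambda_jH}{\pi T}\Big).
$$
\end{lemma}

\begin{proof}
Take a non-random array $a$ with $|a_t(s)|\le2b$, and put $\Delta_t=a_t-g_{\mu,t}$. The excess loss
$$
\ell_t(a)=\|Z_t-a_t\|^2-\|Z_t-g_{\mu,t}\|^2=\|\Delta_t\|^2-2\langle Z_t-g_{\mu,t},\Delta_t\rangle
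$$
has mean $\|\Delta_t\|^2$. By \eqref{eq: sizes} and the inequality $\langle Z_t,\Delta_t\rangle^2\le\int|Z_t|\cdot\int|Z_t|\Delta_t^2$,
$$
|\ell_t(a)|\le Cb\Lambda_j,\qquad \Ep[\ell_t(a)^2]\le Cb\Lambda_j\|\Delta_t\|^2.
$$
Let $\lambda=c/(b\Lambda_j)$ with $c$ small. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\Ep[e^{-\lambda\xi_t\ell_t(a)}]\le e^{-\lambda\pi\|\Delta_t\|^2/2}$. By independence,
\begin{equation}\label{eq: exponential}
\Ep[e^{\lambda\mathcal D(a)}]\le1,\qquad\text{where}\quad \mathcal D(a)=\sum_{t\in\mathcal I}\Big(\frac\pi2\|a_t-g_{\mu,t}\|^2-\xi_t\ell_t(a)\Big).
\end{equation}

Let $\chi$ be a smooth function with $\chi(u)=u$ for $|u|\le b$, $|\chi|\le2b$, $|\chi'|\le1$, and $|\chi''|\le C/b$. We apply it to arrays entrywise. By \eqref{eq: exponential} and Jensen's inequality, $\Upsilon=\log\int e^{\lambda\mathcal D(\chi(\widetilde g))}dQ_0$ satisfies $\Ep[\Upsilon]\le0$. The variational formula for relative entropy gives, simultaneously for all $\nu$,
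$$
\int\mathcal D(\chi(\widetilde g))dQ_\nu\le(H+\Upsilon)/\lambda.
$$
The quantity $\mathcal D(\chi(\widetilde g))$ is a sum over $t$ of integrals over $s$. The integrand at $(t,s)$ is a function of $\widetilde g_t(s)$ whose second derivative is bounded in absolute value by $C(\pi+\xi_t+\xi_t|Z_t(s)|/b)$. Expanding around the mean and using $\chi(g_\nu)=g_\nu$, we obtain
$$
\mathcal D(g_\nu)\le\frac{H+\Upsilon}\lambda+Cv\sum_{t\in\mathcal I}\Big(\pi+\xi_t+\frac{\xi_t}b\int_0^1|Z_t(s)|ds\Big)\quad\text{for all }\nu\in\mathcal N.
$$
The right-hand side does not depend on $\nu$ and has expectation at most $H/\lambda+Cv\pi T$. For $\nu=\widehat\nu_j$, we have $\sum_t\xi_t\ell_t(g_\nu)\le0$ because $\mu\in\mathcal N$. The expectation of the left-hand side is thus at least $\pi T\mathcal R_j/2$.
\end{proof}

\begin{lemma}\label{lem: decomposition}
Suppose that for all $z\in\mathcal Z$, $t$, and $s$,
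$$
k_j(z_t-c_t(s))=\sum_{i=1}^Dw_i(z)\phi_{i,t}(s)+\sum_lh_{l,z,t}(s),
$$
where all terms are measurable, $|w_i|\le1$, and $|\phi_{i,t}|\le2$. Suppose also that the array $h_{l,z}$ takes at most $e^{H_l}$ values as $z$ varies, where $H_l\ge1$, and that $\int h_{l,z,t}(s)^2d\nu(z)\le v_l$ for all $\nu\in\mathcal N$, $t$, and $s$, where $v_l>0$. Then
$$
\pi\mathcal R_j\le C\Big(\frac{D\log T}T+\sqrt{\frac{2^{-j}\Lambda_j}T}\sum_l\sqrt{v_lH_l}\Big).
$$
\end{lemma}

\begin{proof}
We may assume that the last sum is finite. We randomize the terms independently and apply Lemma \ref{lem: ls}.

Under $Q_\nu$, the coefficient of $\phi_i$ is uniform on the interval of radius $1/T$ around $\int w_id\nu$. Under $Q_0$, it is uniform on $[-2,2]$. These coefficients contribute at most $4D/T^2$ to the variance and $D\log(2T)$ to the relative entropy.

For level $l$, let $h^1,\dots,h^n$ be the values of $h_{l,z}$, and let $\nu_1,\dots,\nu_n$ be their probabilities under $\nu$. We use the array $n_l^{-1}\sum_iP_ih^i$, where the $P_i$ are independent Poisson variables with means $n_l\nu_i$ under $Q_\nu$ and $n_l/n$ under $Q_0$. Under $Q_\nu$, this array has the correct mean and variance at most $v_l/n_l$. The relative entropy is $n_l\sum_i\nu_i\log(n\nu_i)\le n_lH_l$.

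Choose $n_l=(Tv_l/(2^{-j}\Lambda_jH_l))^{1/2}$. Then $\sum_ln_l<\infty$, so only finitely many Poisson variables are non-zero. The sum over levels also converges in $L^1(Q_\nu)$, because $\sum_l\sqrt{v_l}<\infty$. Adding the variances and the relative entropies proves the claim.
\end{proof}

\begin{lemma}\label{lem: fit}
The output of the multiscale fit satisfies
$$
\Ep\Big[\frac1T\sum_{t\in\mathcal I}\|\widehat\theta_t-F_t(c_t(\cdot))\|^2\Big]\le\frac{r_T}\pi,
$$
where the sequence $r_T\ge1/T$ can be chosen as follows.
\begin{enumerate}
\item[(a)] If $\mathcal M$ has entropy exponent $\alpha<2$, then $r_T=o(T^{-1/2})$.
\item[(b)] If $\mathcal M$ is linear and $p$ is bounded by a fixed power of $\log T$, then $r_T=\sqrt{p/T}(\log T)^{-a/2+o(1)}$, with $a=2$ for type (Q) and $a=3$ for type (F).
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_{j\le J}k_j(u)=S(2^Ju)$ and the density is bounded, the square root of the left-hand side is at most
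\begin{equation}\label{eq: triangle}
\sum_{j=0}^J\sqrt{\mathcal R_j}+C/T.
\end{equation}
Let $\mathcal H_l\ge1$ be a non-decreasing bound on the log-cardinality of a $2^{-l}$-net of $\mathcal Z$ with centers in $\mathcal Z$. Let $z^{[l]}$ be the first center nearest to $z$, and put $\mathcal J_l=\sum_{i\ge l}2^{-i}\sqrt{\mathcal H_i}$.

For any $L\ge j$, we can write $k_j(z_t-c_t(s))$ as $k_j(z_t^{[L]}-c_t(s))$ plus the increments
$$
k_j(z_t^{[l]}-c_t(s))-k_j(z_t^{[l-1]}-c_t(s)),\qquad l>L.
$$
The increment at level $l$ is bounded by $C2^{j-l}$ and vanishes unless $|z_t-c_t(s)|\le3\cdot2^{-j}$. By the definition of $\mathcal N$, it satisfies the conditions of Lemma \ref{lem: decomposition} with $v_l=C2^{j-2l}$ and $H_l=2\mathcal H_l$.

If $L=j$, the leading term satisfies the same bounds with $l=j$. Taking $D=0$ gives
\begin{equation}\label{eq: fine}
\pi\mathcal R_j\le C\sqrt{\Lambda_j/T}\,\mathcal J_j.
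\end{equation}
Alternatively, we can treat the leading term as the finite-dimensional part, with $w_i(z)$ indicating that $z^{[L]}$ is the $i$th center. This gives
\begin{equation}\label{eq: coarse}
\pi\mathcal R_j\le C\big(e^{\mathcal H_L}T^{-1}\log T+T^{-1/2}\mathcal J_L\big),\qquad L\ge j.
\end{equation}

(a) Here $\mathcal H_l=C2^{\alpha l}$ and $\mathcal J_l\le C2^{-(1-\alpha/2)l}$. Let $L$ be the largest integer with $e^{\mathcal H_L}\le T^{1/4}$, so that $L\to\infty$ and $L=O(\log\log T)$. Use \eqref{eq: coarse} for $j\le L$ and \eqref{eq: fine} for $j>L$. By \eqref{eq: triangle}, we can take
$$
r_T=C(L+1)^2\big(T^{-3/4}\log T+T^{-1/2}2^{-(1-\alpha/2)L}\big)=o(T^{-1/2}).
$$

(b) The set $\mathcal Z$ lies in the unit ball of a normed space of dimension at most $p$. Hence we can take $\mathcal H_l=Cp(l+1)$, and \eqref{eq: fine} becomes
\begin{equation}\label{eq: fine linear}
\pi\mathcal R_j\le C2^{-aj/2}\sqrt{p(j+1)/T}.
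\end{equation}
Let $K=\lfloor\log T/(4\log(p+1))\rfloor=(\log T)^{1+o(1)}$. Fix $\epsilon\in(0,1)$ and suppose that $2^j\le K^{1-\epsilon}$. By Jackson's theorem, for every fixed $n$, the function $k_j'$ can be approximated on $[-1,1]$ by a polynomial of degree $K-1$ with error at most $C_n2^{j(n+1)}K^{-n}$. Taking $n$ large and integrating, we obtain for large $T$ a polynomial $P$ of degree at most $K$ such that $k_j-P$ and its derivative are bounded by $K^{-2}$ on $[-1,1]$.

The functions $z\mapsto P(z_t-c_t(s))$ belong to the space of polynomials of degree at most $K$ on $\mathcal Z$. Its dimension is $D\le(p+1)^K\le T^{1/4}$. By Auerbach's lemma, this space has a basis $w_1,\dots,w_D$ of unit supremum norm whose coordinate functionals have unit norm. The coordinates $\phi_{i,t}(s)$ of our functions are therefore bounded by two.

We expand $k_j-P$ along the nets as above, now starting from level zero. This gives $v_l=CK^{-4}4^{-l}$, and Lemma \ref{lem: decomposition} yields
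$$
\pi\mathcal R_j\le C\big(T^{-3/4}\log T+K^{-2}\sqrt{p/T}\big).
$$
Use this bound for the $O(\log K)$ indices with $2^j\le K^{1-\epsilon}$, and use \eqref{eq: fine linear} for the others. By \eqref{eq: triangle}, we can take $r_T=\sqrt{p/T}(\log T)^{-(1-\epsilon)a/2+o(1)}$. The fit does not depend on $\epsilon$, so the claim follows.
\end{proof}

\begin{lemma}\label{lem: pseudo}
Let $r_T$ be as in Lemma \ref{lem: fit}, with $a=\kappa$ in case (b). If the vectors $W_t$ are bounded, then
$$
\Ep\Big|\frac1T\sum_{t=1}^TW_t(\widehat R_t-R_t)\Big|\le C\big(r_T+\sqrt{r_T/T}\big),\qquad
\Ep\Big[\frac1T\sum_{t=1}^T(\widehat R_t-R_t)^2\Big]\le Cr_T.
$$
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat the first fold $\mathcal E$. Put
$$
\delta_t^2=\|\widehat F_t-F_t\|^2+\sum_{\tau\in\mathcal U}(\widehat q_{t,\tau}-q_{t,\tau})^2.
$$
We claim that
\begin{equation}\label{eq: first step}
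\Ep\Big[\frac1T\sum_{t\in\mathcal E}\delta_t^2\Big]\le Cr_T.
\end{equation}
For $\widehat F_t$, this is Lemma \ref{lem: fit} with $\pi=1/2$.

For the quantiles, fix $\tau$ and a round $i$. Condition on the members of rounds $1,\dots,i-1$ of the second fold and on their outcomes. Let $\mathcal I$ be the set of all other indices, which contains $\mathcal E$. The thresholds $c_t^{i-1}$ are now fixed. Each index in $\mathcal I$ enters the next training set independently, with a common probability of at least $\pi_i/2$. Thus Lemma \ref{lem: fit} applies.

By Assumption \ref{as: density}, $F_t(c)-\tau$ equals $c-q_{t,\tau}$ times a number in $[\underline f,\bar f]$. With $\rho=1-\underline f/\bar f$, it follows that
$$
|c_t^i-q_{t,\tau}|\le\rho|c_t^{i-1}-q_{t,\tau}|+|\widehat\theta_t-F_t(c_t^{i-1})|.
$$
Let $\epsilon_i^2=\Ep[T^{-1}\sum_{t\in\mathcal E}(c_t^i-q_{t,\tau})^2]$. Then $\epsilon_i\le\rho\epsilon_{i-1}+C(N+1-i)\sqrt{r_T}$. Hence $\epsilon_N\le\rho^N+C\sqrt{r_T}\le C\sqrt{r_T}$, which proves \eqref{eq: first step}.

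Now condition on all assignments and on the outcomes in the second fold. The variables $\widehat R_t-R_t$, $t\in\mathcal E$, are then independent and bounded by $C\delta_t$. Their conditional means are
$$
\int_0^1\Big(\Psi_0(F_t)-\Psi_0(\widehat F_t)-\psi_0(\widehat F_t)(F_t-\widehat F_t)\Big)ds+\sum_{\tau\in\mathcal U}d_\tau\int_{q_{t,\tau}}^{\widehat q_{t,\tau}}(F_t(s)-\tau)ds,
$$
and these are at most $C\delta_t^2$ in absolute value. Both claims follow from \eqref{eq: first step}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm: general} and \ref{thm: linear}]
In both theorems, $r_T=o(T^{-1/2})$. By Lemma \ref{lem: pseudo}, $T^{-1/2}\sum_tW_t(\widehat R_t-R_t)=o_P(1)$. The vectors $W_t(R_t-W_t'\beta)$ are i.i.d., bounded, and centered, and $\widehat Q-\Ep[WW']=o_P(1)$. This gives the expansion in \eqref{eq: clt}. By the second bound in Lemma \ref{lem: pseudo}, the middle factor of $\widehat\Sigma$ equals $\Ep[(R_t-W_t'\beta)^2W_tW_t']+o_P(1)$. The Lindeberg central limit theorem and Assumption \ref{as: W} complete the proof.
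\end{proof}

\section{Proof of Theorem \ref{thm: minimax}}\label{app: lower}
We write $h(F)$ for the weighted-average quantile of a distribution function $F$, and $d\psi$ for the finite signed measure on $(0,1)$ generated by $\psi$. A quantity is called \emph{negligible} if it is $O(T^{-n})$ for every $n$, uniformly in its other arguments.

\begin{lemma}\label{lem: expansion}
Let $F$ and $\bar F$ be distribution functions on $[0,1]$ with densities $f,f_0\ge1/2$. Suppose that $f_0$ has a bounded Lipschitz constant. Put $D=F-\bar F$ and $\bar q=\bar F^{-1}$. Then
$$
h(F)=h(\bar F)-\int_0^1\psi(\bar F(y))D(y)dy-\frac12\int\frac{D(\bar q(u))^2}{f_0(\bar q(u))}d\psi(u)+O(\|f-f_0\|_\infty^3).
$$
\end{lemma}

\begin{proof}
The formula is linear in $\psi$ and exact for constants. It therefore suffices to prove it for $\psi=\I\{\cdot>u\}$, uniformly in $u$. With $q=F^{-1}(u)$ and $\bar q=\bar q(u)$,
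$$
h(F)=1-u-\int_{\bar q}^1(F(y)-u)dy-\int_q^{\bar q}(F(y)-u)dy.
$$
The terms preceding the last integral sum to $h(\bar F)-\int_{\bar q}^1D$. Put $\eta=\|f-f_0\|_\infty$. Then $|D|\le\eta$ and $|q-\bar q|\le2\eta$, so $1/f=1/f_0(\bar q)+O(\eta)$ between $q$ and $\bar q$. After the substitution $w=F(y)-u$, the last integral becomes $D(\bar q)^2/(2f_0(\bar q))+O(\eta^3)$.
\end{proof}

\subsection*{Construction.}
Let $\gamma>\kappa$ and $\epsilon\in(0,1/8)$, and put
$$
r=p-2,\qquad \sigma=(\log T)^{-1/2-\epsilon},\qquad \omega=(\log T)^{1+2\epsilon}.
$$
For every $c>0$, the numbers $e^{-cr}$, $e^{-c/\sigma^2}$, and $e^{-c\omega^2\sigma^2}$ are negligible. Also, $\omega\sigma=o(\sqrt r)$.

In the \emph{jump case} $\kappa=2$, fix $\tau\in\mathcal U$. In the \emph{Lipschitz case} $\kappa=3$, fix $\tau\in(0,1)$ in the support of $d\psi$. Let $\delta=\min(\tau,1-\tau)/10$, and let $\varrho$ be a smooth density supported in $[-\delta,\delta]$. In the Lipschitz case, choose it so that $\int\varrho(u-\tau)d\psi(u)\ne0$.

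Let $\lambda\in(0,1/4]$ be a small constant with $\lambda\|\varrho\|_\infty\le1/4$. Define a number $y_0$ and independent random variables $U$ and $\Xi$ as follows:
$$
\begin{array}{llll}
\text{Lipschitz case:}& y_0=\tau,& U=0,& \Xi=1;\\[3pt]
\text{jump case:}& y_0=\dfrac{\tau-\lambda/2}{1-\lambda},& U\sim\mathrm{Unif}[-\delta,\delta],& \Xi\sim\mathrm{Unif}([-2,-1]\cup[1,2]).
\end{array}
$$
We take $\lambda$ small enough that $|y_0-\tau|\le\delta$. The covariate vector is $X=(1,U,G')'$, where $G$ is independent of $(U,\Xi)$ and uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$.

Following \cite{I34}, let $\phi_0$ be the density proportional to
$$
\prod_{k\ge1}\Big(\frac{\sin(a_kt)}{a_kt}\Big)^2,\qquad a_k=ck^{-1-\epsilon},\qquad 2\sum_ka_k=1.
$$
The product is the characteristic function of a distribution on $[-1,1]$. Counting the factors with $a_k|t|\ge2$ shows that $\phi_0(t)\le C\exp(-c'|t|^{1/(1+\epsilon)})$ for some $c'>0$.

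Multiply $\omega\phi_0(\omega u)$ by a fixed smooth even cutoff that equals one on $[-\delta/2,\delta/2]$ and vanishes outside $[-\delta,\delta]$. Renormalize to obtain a density $\phi$. This changes the function negligibly in $L^1$ and in $L^\infty$. Put
$$
\zeta(u)=\phi(u)\sin(2\omega u),\qquad \Phi(t)=\int_{-\infty}^t\phi_0(s)\sin(2s)ds.
$$
Then $|\zeta|\le\phi$ and $\int\zeta=0$. The function $\Phi$ is even, rapidly decreasing, and not identically zero, and $\int_{-\infty}^u\zeta-\Phi(\omega u)$ is negligible.

A \emph{type} is a triple $(v,a,e)$, where $v$ is a unit vector in $\mathbb R^r$, $|a|\le\delta$, and $e\in\{-1,0,1\}$. An individual of this type draws $\Xi$, a random sign $\iota$, and a variable $A$ with density $\phi+e\I\{\iota=1\}\zeta$ given $(\Xi,\iota)$. The response is
\begin{equation}\label{eq: response}
y_0+A+\Xi\,(a+U+\iota\sigma v'G),
\end{equation}
which is linear in $X$. For now, we replace $\sigma v'G$ by its truncation $Z_v$ to $[-\delta,\delta]$. We undo this at the end. The response then lies in $(0,1)$ and has conditional density $g^0_{v,a}+eg^1_{v,a}$, where
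\begin{align*}
g^0_{v,a}(y|X)&=\frac12\sum_{\iota=\pm1}\Ep_\Xi\big[\phi(y-y_0-\Xi(a+U+\iota Z_v))\big],\\
g^1_{v,a}(y|X)&=\frac12\Ep_\Xi\big[\zeta(y-y_0-\Xi(a+U+Z_v))\big].
\end{align*}
We have $|g^1|\le g^0\le C\omega$, and both functions are $C\omega^2$-Lipschitz in $y$. Moreover,
\begin{equation}\label{eq: norm}
\Ep_X\int(g^0_{v,a})^2dy\le C\Gamma,\qquad\text{where}\quad
\Gamma=\begin{cases}\omega&\text{in the Lipschitz case},\\ \log\omega&\text{in the jump case}.\end{cases}
\end{equation}
The first bound holds because $g^0$ is a density bounded by $C\omega$. For the second, the density $y\mapsto\Ep_\Xi[\phi(y-\Xi z)]$ is bounded by $\min(C\omega,1/|z|)$. With $z=a+U\pm Z_v$, the average of this bound over $U$ is at most $C\log\omega$.

Let $M=\lceil C_0\sqrt{T\Gamma/r}\rceil=T^{1/2+o(1)}$, where $C_0$ is a large constant. A fraction $1-\lambda$ of the population has a constant response that is uniform on $[0,1]$. The rest is divided equally among $M$ types. The conditional density on $[0,1]$ is thus
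$$
f=1-\lambda+\frac\lambda M\sum_{i=1}^M\big(g^0_{v_i,a_i}+e_ig^1_{v_i,a_i}\big).
$$
We draw the types independently, with $v_i$ uniform and $a_i$ independently from $\varrho$. Under the prior $\Pi_0$, all $e_i$ are zero. Under the prior $\Pi_1$, they are independent random signs.

Under both priors, the mean of $f$ is $f_0=1-\lambda+\lambda\Ep_{v,a}[g^0_{v,a}]$. It depends on $X$ only through $U$. Integrating first over $a$ shows that $3/4\le f_0\le5/4$ and that $f_0$ is $C$-Lipschitz in $y$. Let $\bar q(u|U)$ be its quantile function. In the jump case, the symmetry of $\phi$ and $\Xi$ gives $\bar q(\tau|U)=y_0$.

Finally, Hoeffding's inequality on a grid of $M$ values of $y$ shows that, for each $x$,
\begin{equation}\label{eq: concentration}
\sup_y|f(y|x)-f_0(y|x)|\le M^{-2/5}\quad\text{outside a set of negligible prior probability.}
\end{equation}
This remains true if some of the $e_i$ are random signs and the others are zero.

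\begin{lemma}\label{lem: gap}
If $\lambda$ is small enough, the means of $\beta=\Ep[h(X)]$ under $\Pi_0$ and $\Pi_1$ differ by at least $c/(M\omega)$ for large $T$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem: expansion} at each $x$. The linear term has prior mean zero. By \eqref{eq: concentration}, the remainder has mean $O(M^{-6/5})=o(1/(M\omega))$. The mean of $D(y)^2$ under $\Pi_1$ exceeds that under $\Pi_0$ by $\lambda^2M^{-1}\Ep_{v,a}[(\int_0^yg^1_{v,a})^2]$. Up to $o(1/(M\omega))$, the difference of the means of $\beta$ is therefore
$$
\frac{\lambda^2}{8M\omega}I_T,\qquad I_T=\int\Ep_U\Big[\frac{V_T(\bar q(u|U),U)}{f_0(\bar q(u|U)|U)}\Big]d\psi(u),
$$
where, after the substitution $w=\omega(a+U+Z_v)$,
$$
V_T(y,U)=\int\big(\Ep_\Xi[\Phi(\omega(y-y_0)-\Xi w)]\big)^2\,\Ep_v[\varrho(w/\omega-U-Z_v)]dw.
$$
By Jensen's inequality, $V_T\le\|\varrho\|_\infty\int\Phi^2$. Note also that $Z_v\to_P0$. We show that $\liminf|I_T|>0$.

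In the Lipschitz case, $V_T(y,0)\to\varrho(y-\tau)\int\Phi^2$ and $f_0\to f_\lambda=1-\lambda+\lambda\varrho(\cdot-\tau)$, both uniformly. If $q_\lambda$ is the quantile function of $f_\lambda$, then
$$
I_T\to\int\Phi^2\cdot\int\frac{\varrho(q_\lambda(u)-\tau)}{f_\lambda(q_\lambda(u))}d\psi(u).
$$
As $\lambda\to0$, the last integral tends to $\int\varrho(u-\tau)d\psi(u)\ne0$.

In the jump case, put
$$
K(t)=\int\big(\Ep_\Xi[\Phi(t-\Xi w)]\big)^2dw=\Ep\int\Phi(t-\Xi w)\Phi(t-\widetilde\Xi w)dw,
$$
where $\widetilde\Xi$ is an independent copy of $\Xi$. The two factors are translates of fixed square-integrable functions, by $t/\Xi$ and $t/\widetilde\Xi$. Since $\Xi\ne\widetilde\Xi$ almost surely, dominated convergence gives $K(t)\to0$ as $|t|\to\infty$. We have $V_T(y,U)\le CK(\omega(y-y_0))$ and $|\bar q(u|U)-y_0|\ge4|u-\tau|/5$. Hence the contribution of $u\ne\tau$ to $I_T$ tends to zero.

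At $u=\tau$, we have $V_T(y_0,U)\to K(0)\varrho(-U)$, and $\Ep[\varrho(-U)]=1/(2\delta)$. Since $d_\tau\ne0$ and $f_0\le5/4$, it remains to check that $K(0)>0$. Otherwise, $\int_w^{2w}\Phi=0$ for all $w>0$. Summing over dyadic intervals gives $\int_0^w\Phi=0$ for all $w>0$, which contradicts $\Phi\not\equiv0$.
\end{proof}

\begin{lemma}\label{lem: hidden}
Fix $y$, $U$, and $a$, and regard $g^1_v=g^1_{v,a}$ as a function of $G$. For every function $\varphi(G)$ that does not depend on $v$ and satisfies $\Ep_G[\varphi^2]\le1$, the quantity $\Ep_v[(\Ep_G[g^1_v\varphi])^2]$ is negligible.
\end{lemma}

\begin{proof}
This quantity is at most the operator norm of $\Ep_v[g^1_v\otimes g^1_v]$. The squared Hilbert--Schmidt norm of that operator is $\Ep_{v,\tilde v}[(\Ep_G[g^1_vg^1_{\tilde v}])^2]$, where $\tilde v$ is an independent copy of $v$. We show that this is negligible.

The even moments of $v'G$ and of $\sqrt r\,v'\tilde v$ are bounded by those of a standard normal variable. At a negligible cost, we may therefore replace $Z_v$ by $\sigma v'G$, replace $\phi$ by $\omega\phi_0(\omega\,\cdot)$, and assume that $|v'\tilde v|\le1/2$. After these changes, $g^1_v$ is an integral of the functions $e^{\mathrm i\xi\sigma v'G}$, $\omega\le|\xi|\le6\omega$, against a complex measure of total variation at most $C\omega$. For two such frequencies, the vector $b=\sigma(\xi v+\tilde\xi\tilde v)$ satisfies $\omega\sigma\le|b|\le12\omega\sigma$.

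Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{r/2-1}$. They satisfy $j_1>r/2-1$ and $\sum_kj_k^{-2}=1/(2r)$, and the product formula for $J_{r/2-1}$ gives
$$
\Ep_G[e^{\mathrm ib'G}]=\prod_k(1-r|b|^2/j_k^2);
$$
see \citet[Chapter XV]{W44}. Since $|b|=o(\sqrt r)$, every factor is positive. The product therefore lies between zero and $e^{-|b|^2/2}\le e^{-\omega^2\sigma^2/2}$, which is negligible.
\end{proof}

\begin{lemma}\label{lem: tv}
If $C_0$ is large enough, the total variation distance between the marginal laws of the sample under $\Pi_0$ and $\Pi_1$ is negligible.
\end{lemma}

\begin{proof}
We change the $e_i$ from zero to random signs one at a time. Since $M\le T$, it suffices to show that each change has a negligible effect. Fix $i$, and condition on $a_i$ and on all other types. We drop $a_i$ from the notation and write $v=v_i$. Put $\dot g^0_v=g^0_v-\Ep_G[g^0_v]$. Then
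$$
f=f_*+\frac\lambda M(\dot g^0_v+e_ig^1_v),
$$
where $f_*\ge3/4$ is a conditional density that does not depend on $(v,e_i)$. By \eqref{eq: concentration} and Markov's inequality, we may assume that
\begin{equation}\label{eq: reference}
\Ep_X\int|f_*-f_0|dy\le2M^{-2/5},
\end{equation}
since this fails with negligible probability.

Write $\langle A,B\rangle_*=\Ep_X\int AB/f_*\,dy$ and $\rho=v'\tilde v$. We claim that
\begin{equation}\label{eq: correlation}
|\langle A_v,B_{\tilde v}\rangle_*|\le C\Gamma(\rho^2+1/r)\qquad\text{for }A,B\in\{\dot g^0,g^1\}.
\end{equation}
By \eqref{eq: reference}, replacing $f_*$ by $f_0$ changes the left-hand side by $O(\omega^2M^{-2/5})=o(1/r)$. Since $f_0$ does not depend on $G$, we can then fix $(y,U)$ and integrate over $G$ first.

Let $A_k$ and $B_k$ be the coefficients of $A_v$ and $B_v$ in the orthonormal polynomials of $v'G$. The Funk--Hecke formula and Laplace's integral for the normalized Gegenbauer polynomials \citep{M66} state that
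$$
\Ep_G[A_vB_{\tilde v}]=\sum_{k\ge0}A_kB_kP_k(\rho),\qquad P_k(\rho)=\Ep\big[(\rho+\mathrm i\sqrt{1-\rho^2}\,\theta)^k\big],
$$
where $\theta$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. The number in parentheses has modulus at most one, so $|P_k(\rho)|\le\rho^2+1/(r-1)$ for $k\ge2$.

For $\dot g^0$, the coefficients with $k=0,1$ vanish, because this function is centered and even in $G$. For $g^1$, they are negligible by Lemma \ref{lem: hidden}, applied with $\varphi=1$ and with $\varphi$ a coordinate of $G$. The Cauchy--Schwarz inequality and \eqref{eq: norm} now give \eqref{eq: correlation}.

Choose $C_0$ so large that $T/M^2$ times the sum of the four absolute values in \eqref{eq: correlation} is at most $(r\rho^2+1)/8$. Let $L_e$ be the likelihood ratio of the sample relative to $f_*$ when $e_i=e$ and $v$ is integrated out. Then
$$
\Ep_*[L_eL_{\tilde e}]=\Ep_{v,\tilde v}\Big[\Big(1+\frac{\lambda^2}{M^2}\langle\dot g^0_v+eg^1_v,\ \dot g^0_{\tilde v}+\tilde eg^1_{\tilde v}\rangle_*\Big)^T\Big].
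$$
Let $\Theta$ be the sum of the three absolute values in \eqref{eq: correlation} that involve $g^1$. By the mean value theorem and the Cauchy--Schwarz inequality,
$$
\big|\Ep_*[L_eL_{\tilde e}]-\Ep_*[L_0^2]\big|\le\frac T{M^2}\Ep\big[\Theta e^{(r\rho^2+1)/8}\big]\le\frac{CT}{M^2}\sqrt{\Ep[\Theta^2]},
$$
where we used $\Ep[e^{r\rho^2/4}]\le\sqrt2$.

The function $B_{\tilde v}/f_*$ is bounded by $C\omega$ and does not depend on $v$. By Lemma \ref{lem: hidden} and Jensen's inequality over $(y,U)$, the expectation $\Ep[\langle g^1_v,B_{\tilde v}\rangle_*^2]$ is negligible. By symmetry in $v$ and $\tilde v$, so is $\Ep[\Theta^2]$. Thus $\Ep_*[(L_e-L_0)^2]$ is negligible for $e=\pm1$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: minimax}]
On $\mathcal P(\mathcal M)$, Assumption \ref{as: density} holds with $\bar f=2$ and $\underline f=1/2$. Lemma \ref{lem: pseudo} with $W=1$ gives
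$$
\Ep|\widehat\beta-\beta|\le CT^{-1/2}+\sqrt{p/T}(\log T)^{-\kappa/2+o(1)}
$$
uniformly over this set. This is the upper bound.

For $\gamma\le\kappa$, let $X$ be a non-zero constant. Compare the densities $1$ and $1+T^{-1/2}D'(y)$ on $[0,1]$, where $D$ is smooth, has compact support in $(0,1)$, and satisfies $\int\psi D\ne0$. The chi-square divergence between the two samples is bounded. By Lemma \ref{lem: expansion}, the values of $\beta$ differ by at least $cT^{-1/2}$. Le Cam's two-point bound gives $\mathfrak R_T(\mathcal M)\ge cT^{-1/2}$.

For $\gamma>\kappa$, we first remove the truncation. Given the types, let $\mathcal X$ be the set of covariate values at which $\max_i|\sigma v_i'G|\le\delta$ and $\sup_yf\le2$. By \eqref{eq: concentration} and a union bound, $\Pr(X\notin\mathcal X)$ has a negligible mean under both priors.

Replace the law of $X$ by its conditional law on $\mathcal X$. On this set, the responses are the linear functions \eqref{eq: response} or constants, and their coefficients are drawn independently of $X$. The new distribution therefore belongs to $\mathcal P(\mathcal M)$. If $\Pr(X\in\mathcal X)=0$, we use an arbitrary member of $\mathcal P(\mathcal M)$ instead. The replacement changes the law of the sample by at most $T\Pr(X\notin\mathcal X)$ in total variation, and it changes $\beta$ by at most $C\Pr(X\notin\mathcal X)$. Hence Lemmas \ref{lem: gap} and \ref{lem: tv} remain valid.

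We may truncate any estimator $\widetilde\beta$ to $[-\|\psi\|_\infty,\|\psi\|_\infty]$. By Lemma \ref{lem: tv}, its means under the two priors then differ negligibly. By Lemma \ref{lem: gap} and the triangle inequality,
$$
\mathfrak R_T(\mathcal M)\ge\frac c{M\omega}\ge\frac{c'}{\omega}\sqrt{\frac r{T\Gamma}}\ge c''\sqrt{\frac pT}\,(\log T)^{-\kappa/2-3\epsilon}
$$
for large $T$. Since $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm: entropy}}
Let $X$ be uniform on $[0,1]$, and let $\varepsilon_1(X),\varepsilon_2(X),\dots$ be the independent signs given by its binary digits. Define
$$
\mathcal M=\big\{a+b\varepsilon_k\colon\ a\in[0,1],\ k\ge1,\ 0\le b\le(\log(k+2))^{-1/\alpha}\big\}.
$$
Members with $k>\exp((2/\epsilon)^\alpha)$ are within $\epsilon/2$ of a constant. Each remaining $k$ contributes a bounded two-dimensional family. Hence $\mathcal M$ has entropy exponent $\alpha$.

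Fix $\tau\in(0,1)$ in the support of $d\psi$. Choose a smooth density $\varrho$, supported in a small neighborhood of $\tau$, with $\int\varrho^2d\psi\ne0$. Such a density exists, since otherwise polarization would show that $d\psi$ vanishes near $\tau$. Put
$$
r=\log^2T,\qquad \sigma=(2r)^{-1/\alpha},\qquad M=\lceil C_0\sigma\sqrt{T/r}\rceil,
$$
and let $\mathcal K$ be a uniformly chosen subset of $\{1,\dots,\lceil e^r\rceil\}$ of size $M$.

With probability $1-\lambda$, let the response be a uniformly distributed constant. With probability $\lambda$, let it be $a+\sigma\varepsilon_k$, where $a$ has density $\varrho$ and $k$ is uniform on $\mathcal K$. For a small constant $\lambda$ and large $T$, this defines a member of $\mathcal P(\mathcal M)$ with conditional density
$$
f_0(y)+\lambda g(y)\bar\varepsilon(X),\qquad \bar\varepsilon=\frac1M\sum_{k\in\mathcal K}\varepsilon_k,
$$
where
$$
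f_0(y)=1-\lambda+\lambda\frac{\varrho(y-\sigma)+\varrho(y+\sigma)}2,\qquad g(y)=\frac{\varrho(y-\sigma)-\varrho(y+\sigma)}2.
$$
We compare it with the member of $\mathcal P(\mathcal M)$ whose conditional density is $f_0$.

Let $\widetilde{\mathcal K}$ be an independent copy of $\mathcal K$. Since $\int g^2/f_0\le C\sigma^2$, for large $C_0$ the chi-square divergence between the two sample laws satisfies
$$
1+\chi^2=\Ep\Big[\Big(1+\frac{\lambda^2|\mathcal K\cap\widetilde{\mathcal K}|}{M^2}\int\frac{g^2}{f_0}\Big)^T\Big]\le\Ep\big[e^{r|\mathcal K\cap\widetilde{\mathcal K}|/2}\big]\le\exp(M^2e^{-r/2}).
$$
The last step uses the fact that the moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial variable \citep[Theorem 4]{H63}. Thus $\chi^2$ is negligible.

We have $\Ep[\bar\varepsilon]=0$, $\Ep[\bar\varepsilon^2]=1/M$, and $\Ep|\bar\varepsilon|^3\le CM^{-3/2}$. Also, $\sigma^{-1}\int_0^yg\to-\varrho(y)$ uniformly. Let $f_\lambda=1-\lambda+\lambda\varrho$, with quantile function $q_\lambda$. By Lemma \ref{lem: expansion}, the two values of $\beta$ differ by
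$$
\frac{\lambda^2\sigma^2}{2M}\Big(\int\frac{\varrho(q_\lambda(u))^2}{f_\lambda(q_\lambda(u))}d\psi(u)+o(1)\Big).
$$
The integral is non-zero for small $\lambda$. Arguing as at the end of Appendix \ref{app: lower}, we conclude that
$$
\sqrt T\,\mathfrak R_T(\mathcal M)\ge c\sqrt T\sigma^2/M\ge c'r^{1/2-1/\alpha}\to\infty.
$$
\qed

\begin{thebibliography}{99}
\small

\bibitem[Ball and Pajor(1990)]{BP90} Ball, K. and A. Pajor (1990). The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, London Mathematical Society Lecture Notes 158.

\bibitem[Barendse(2020)]{Ba20} Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

\bibitem[Beran and Hall(1992)]{BH92} Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics} 20.

\bibitem[Catoni(2007)]{C07} Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56.

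\bibitem[Chen and White(1999)]{CW99} Chen, X. and H. White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Transactions on Information Theory} 45.

\bibitem[Chernozhukov et al.(2018)]{CCDDHNR18} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

\bibitem[Chetverikov, Liu, and Tsyvinski(2022)]{CLT22} Chetverikov, D., Y. Liu, and A. Tsyvinski (2022). Weighted-average quantile regression. arXiv:2203.03032. Published in \emph{Journal of Econometrics} 252 (2025).

\bibitem[Collier et al.(2017)]{CCT17} Collier, O., L. Comminges, and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45.

\bibitem[Diakonikolas et al.(2017)]{DKS17} Diakonikolas, I., D. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS}.

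\bibitem[Dimitriadis and Bayer(2019)]{DB19} Dimitriadis, T. and S. Bayer (2019). A joint quantile and expected shortfall regression framework. \emph{Electronic Journal of Statistics} 13.

\bibitem[Escanciano and Gazzei(2026)]{EG26} Escanciano, J. C. and G. Gazzei (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

\bibitem[Fox et al.(2011)]{FKRB11} Fox, J., K. Kim, S. Ryan, and P. Bajari (2011). A simple estimator for the distribution of random coefficients. \emph{Quantitative Economics} 2.

\bibitem[Gaillac and Gautier(2022)]{GG22} Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli} 28.

\bibitem[He et al.(2023)]{HTZ23} He, X., K. M. Tan, and W.-X. Zhou (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{Journal of the Royal Statistical Society, Series B} 85.

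\bibitem[Hoderlein et al.(2010)]{HKM10} Hoderlein, S., J. Klemel\"a, and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. \emph{Econometric Theory} 26.

\bibitem[Hoeffding(1963)]{H63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

\bibitem[Huang et al.(2008)]{HCB08} Huang, C., G. Cheang, and A. Barron (2008). Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Working paper.

\bibitem[Ingham(1934)]{I34} Ingham, A. E. (1934). A note on Fourier transforms. \emph{Journal of the London Mathematical Society} 9.

\bibitem[Li et al.(2026)]{LZH26} Li, Y., S. Zhang, and X. He (2026). Expected shortfall regression via optimization. arXiv:2602.18865.

\bibitem[M\"uller(1966)]{M66} M\"uller, C. (1966). \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17, Springer.

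\bibitem[Pisier(1981)]{P81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

\bibitem[Robins et al.(2009)]{RTLV09} Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

\bibitem[Rockafellar and Uryasev(2000)]{RU00} Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2.

\bibitem[van de Geer(1996)]{vdG96} van de Geer, S. (1996). Rates of convergence for the maximum likelihood estimator in mixture models. \emph{Journal of Nonparametric Statistics} 6.

\bibitem[van der Laan(2017)]{vdL17} van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{International Journal of Biostatistics} 13.

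\bibitem[Watson(1944)]{W44} Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

\end{thebibliography}

\end{document}
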